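# Beyond centering: spectral rates for differentially private linear optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Suresh and Menon showed that privately centering the features before running DPSGD gives, for linear classification, an optimality gap proportional to $\mathrm{diam}(D)\sqrt{\mathrm{rank}}/(n\varepsilon)$, provided that $n\gtrsim\sqrt d/\varepsilon$. We show that, up to one logarithm, $\mathrm{diam}(D)\sqrt{\mathrm{rank}}$ can be replaced by a *spectral diameter*. For well-spread features with covariance $\Sigma$, this quantity is $O(\mathrm{tr}\,\Sigma^{1/2})$. Our algorithm attains the better of the two bounds on every dataset, uses no public data, and needs only $n\gtrsim\log(n/\delta)/\varepsilon$. For Gaussian features with standard deviations $j^{-a}$, $a>1/2$, it improves the known rate $(n\varepsilon)^{-2a/(1+2a)}$ to $(n\varepsilon)^{-\min\{a,1\}}$. The algorithm shapes its noise by a covariance matrix that is never released, and correlates the noise across iterations to keep that matrix private. We also prove a nearly matching lower bound, and give a dataset on which DPSGD fails even with exact centering.

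## 1 Introduction

Differentially private stochastic gradient descent (DPSGD; Abadi et al., 2016) adds the same amount of noise in every direction, calibrated to the largest permitted gradient. For linear classifiers this makes its error depend on the largest feature norm. Sun et al. (2024) removed this dependence by subtracting a private mean from the features. The error of their algorithm, DPSGD-F, depends on the diameter of the data instead.

Centering adapts to the location of the data but not to its shape. When a few directions carry most of the variance, they set the noise level for all the others. Estimating the shape privately is expensive, and even the centering step of DPSGD-F requires about $\sqrt d/\varepsilon$ samples. For mean estimation the obstacle is real: the dimension-free rates available with a known covariance are impossible with an unknown one (Gaucher et al., 2026). We therefore ask:

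> *Can a private linear classifier exploit the feature covariance when there are too few samples to release it?*

We show that it can.

1. We construct a centered dataset on which DPSGD has constant error for every clipping norm, batch size and learning rate, although error $\tilde O((n\varepsilon)^{-1/3})$ is achievable (Section 4).
2. We give a polynomial-time algorithm whose error is governed by the spectral diameter of the features. It also retains the error bound of DPSGD-F, without the dimension-dependent sample requirement (Section 5).
3. We show that the new rate is optimal up to logarithmic factors for every covariance matrix of dimension at most $n\varepsilon/16$ (Section 6).

Section 2 fixes the setting, and Section 3 states the results and compares them with earlier work. Deferred proofs are in the appendices.

## 2 Preliminaries

**Classification.** A dataset is $D=\{(x_i,y_i)\}_{i\in[n]}$ with $x_i\in\mathbb R^d$, $\|x_i\|\le R$ and $y_i\in\{-1,1\}$. The empirical risk of $\theta=(w,b)\in\mathbb R^{d+1}$ is
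$$L(\theta,D)=\frac1n\sum_i\phi\big(y_i(w\cdot x_i+b)\big),$$
where $\phi:\mathbb R\to[0,\infty)$ is convex and $G$-Lipschitz. We do not assume smoothness, and we omit $D$ when it is clear. Like Sun et al., we compare with a classifier that does not put all points strictly on one side.

**Assumption 1.** The comparator $\theta^*=(w^*,b^*)$ satisfies $w^*\cdot x_i+b^*\le0\le w^*\cdot x_j+b^*$ for some $i,j$.

**Differential privacy.** Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. A random variable $X$ is *$(\varepsilon,\delta)$-dominated* by $X'$ if $\Pr(X\in O)\le e^\varepsilon\Pr(X'\in O)+\delta$ for every event $O$. Two datasets are neighbors if they differ in at most one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathcal A(D)$ is $(\varepsilon,\delta)$-dominated by $\mathcal A(D')$ for all neighbors $D,D'$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute. Let $x_{ij}=x_i-x_j$ and $\mathrm{diam}(D)=\max_{i,j}\|x_{ij}\|$. The empirical covariance is $\Sigma(D)=\frac1{2n^2}\sum_{i,j}x_{ij}x_{ij}^\top$.

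**Definition 1 (Spectral diameter).** $\nu(D)$ is the infimum of all $\nu>0$ such that
$$x_{ij}^\top\Big(\Sigma(D)+\big(\tfrac{\nu}{n\varepsilon}\big)^2I\Big)^{-1/2}x_{ij}\le\nu\qquad\text{for all }i,j.$$

The left side is continuous and nonincreasing in $\nu$, so the inequality holds for every positive $\nu\ge\nu(D)$. Like the diameter, $\nu(D)$ is invariant under rigid motions and scales linearly with the data.

**Lemma 1 (Appendix C).** Suppose $n\varepsilon\ge1$.

(a) $\nu(D)\le\max_{i,j}x_{ij}^\top\Sigma(D)^{-1/2}x_{ij}$, where the inverse is a pseudoinverse. The average of these quadratic forms over all pairs is $2\,\mathrm{tr}\,\Sigma(D)^{1/2}$.

(b) $\mathrm{diam}(D)/2\le\nu(D)\le\mathrm{diam}(D)\sqrt{n\varepsilon}$.

(c) Let the features be i.i.d. Gaussian, with any mean and with covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. If $n$ exceeds an absolute constant, then with probability at least $1-2/n$,
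$$\nu(D)=O\Big(\min_k\Big\{\sum_{j\le k}\sigma_j+\Big(n\varepsilon\sum_{j>k}\sigma_j^2\Big)^{1/2}\Big\}+\sigma_1\log n\Big).$$

## 3 Related work and our contribution

**DPSGD and centering.** Song et al. (2021) showed that the error of private gradient descent on linear models scales with $R\sqrt{\mathrm{rank}}$. Theorem 1 of Sun et al. (2024) improves this as follows. Let $\theta^*$ be a minimum-norm minimizer satisfying Assumption 1, let $B=\|\theta^*\|$, and let $r$ be the rank of the vectors $(x_i,1)$. If $n=\Omega(\sqrt{d\log(1/\delta)\log R}\,\log d/\varepsilon)$, then DPSGD-F has optimality gap
$$O\left(GB\Big(\mathrm{diam}(D)+\frac R{n^2}\Big)\frac{\sqrt{r\log(1/\delta)}+\log n}{n\varepsilon}+\frac{\phi(0)\log n}{n\varepsilon}\right).\tag{1}$$

Our main result strengthens (1).

**Theorem 1.** There is an absolute constant $C$ such that the following holds. Let $B>0$, $r\in[n]$ and $n\ge C\log(n/\delta)/\varepsilon$. Algorithm 1 is $(\varepsilon,\delta)$-DP. For every $D$ with $\mathrm{rank}\,\Sigma(D)\le r$, and every $\theta^*$ that satisfies Assumption 1 and $\|w^*\|\le B$,
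$$\mathbb E[L(\theta_{\rm prv},D)]-L(\theta^*,D)=O\left(\frac{GB}{n\varepsilon}\min\Big\{\nu(D)\log\frac n\delta,\ \ \mathrm{diam}(D)\Big(\sqrt{r\log\tfrac1\delta}+\log n\Big)\Big\}+\frac{GBR+\phi(0)}{n^3}\right).$$

Privacy holds for all datasets. The choice $r=n$ is always valid, and the first entry of the minimum does not depend on $r$. The algorithm is not given $\Sigma(D)$, $\nu(D)$ or $\mathrm{diam}(D)$. It is given $B$ and $r$, which are also used to tune the step size behind (1).

The second entry of the minimum recovers (1), with smaller additive terms. Our condition on $n$ involves neither $d$ nor $R$, and is the weaker one unless $d$ is polylogarithmic in $n/\delta$. The first entry is the main gain, and it is nearly tight.

**Theorem 2.** Let $n$ be a power of two, $d\le n\varepsilon/16$, and $\delta\le c\varepsilon$ for a small absolute constant $c$. Let $G,B>0$, and let $\Sigma$ be any positive definite $d\times d$ matrix. There are features with $\Sigma(D)=\Sigma$ and $\nu(D)\le8\,\mathrm{tr}\,\Sigma^{1/2}$, and a loss $\phi(z)=G(M-z)_+$, with the following property. For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$, some labeling has a minimizer $\theta^*$ that satisfies Assumption 1, $\|\theta^*\|\le B$, and
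$$\mathbb E[L(\mathcal A(D),D)]-L(\theta^*,D)=\Omega\left(\frac{GB\,\mathrm{tr}\,\Sigma^{1/2}}{n\varepsilon\log(2d)}\right).$$

**Dimension-free rates.** Arora et al. (2022) showed that the worst-case privacy term for Lipschitz linear models is of order $\min\{\sqrt{\mathrm{rank}}/(n\varepsilon),(n\varepsilon)^{-1/2}\}$. Under spectral decay, the best earlier bound we know for general Lipschitz losses is that of Li et al. (2022, Theorem 3.3). The table compares the rates for Gaussian features with $\sigma_j=j^{-a}$, $a>1/2$, omitting $GB$ and logarithms. The two middle rows assume centered features.

| Result | Rate |
|---|---|
| Sun et al. (2024) | $\sqrt{\min\{d,n\}}/(n\varepsilon)$, if $n\varepsilon\gtrsim\sqrt d$ |
| Arora et al. (2022) | $(n\varepsilon)^{-1/2}$ |
| Li et al. (2022) | $(n\varepsilon)^{-2a/(1+2a)}$ |
| Theorem 1 with Lemma 1(c) | $(n\varepsilon)^{-\min\{a,1\}}$ |

Our exponent is strictly larger than that of Li et al. for every $a>1/2$. Other approaches use public information about the gradient geometry (Kairouz et al., 2020; Asi et al., 2021), or study population risk for smooth losses (Lee et al., 2025).

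**Origins of the techniques.** Noise with covariance proportional to $\Sigma^{1/2}$ appears in private mean estimation (Aumüller et al., 2024; Dagan et al., 2024). Shaping a single noise vector by an unreleased covariance is due to Brown et al. (2021), with efficient versions by Brown et al. (2023) and Duchi et al. (2023). Our weights adapt the nested good subsets of Brown et al. (2023) and the common-neighbor argument of Tsfadia et al. (2022).

Noise correlated across iterations is normally used to reduce accumulated variance (Kairouz et al., 2021; Choquette-Choo et al., 2024). Koloskova et al. (2023) analyze it through auxiliary iterates, as we do. Haar-basis noise goes back to Xiao et al. (2010). Our two main new ingredients are the use of correlation to hide the noise covariance itself, and a sensitivity bound that makes explicit centering unnecessary.

## 4 A counter-example for centered DPSGD

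Let $n$ be a multiple of $4k$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. The dataset $D$ contains $n/(4k)$ copies of each example
$$x=\pm e_0+yk^{-1/2}e_j\quad\text{with label }y,\qquad y\in\{-1,1\},\ j\in[k].$$
We use the hinge loss $\phi(z)=(1-z)_+$. The features have mean zero, so they are already exactly centered. The classifier $w^*=\sqrt k\sum_{j\ge1}e_j$, $b^*=0$ has norm $k$ and zero loss.

By DPSGD we mean the iteration $\theta_0=0$, $\theta_{t+1}=\theta_t-\eta(\hat g_t+N_t)$, with output $\frac1T\sum_{t=1}^T\theta_t$. Here $\hat g_t$ averages the gradients of a uniformly sampled batch after clipping them to norm $C_{\rm clip}$. The noise is $N_t\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge C_{\rm clip}\sqrt T/(n\varepsilon)$, which includes the calibration used by Sun et al. The bias feature may be any constant.

**Theorem 3 (Appendix A).** If $n\varepsilon\le k^{3/2}/20$, then DPSGD has expected optimality gap at least $1/20$ on $D$, for every clipping norm, batch size, learning rate and number of steps.

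The irrelevant coordinate $e_0$ dominates every gradient, so clipping cannot improve the signal-to-noise ratio in the other coordinates. On the other hand, $\Sigma(D)=\mathrm{diag}(1,k^{-2},\dots,k^{-2})$, and every feature has $x^\top\Sigma(D)^{-1/2}x=2$. Hence $\nu(D)\le8$. When $n\varepsilon=\Theta(k^{3/2})$, Theorem 1 gives a gap of $O((n\varepsilon)^{-1/3}\log(n/\delta))$.

## 5 A gradient method with hidden noise covariance

Fix sufficiently large absolute constants $C_0,C_1,C_2$ and then $C$, in this order. Set
$$\alpha=\Big\lceil\frac{C_1\log n}\varepsilon\Big\rceil,\quad K=\Big\lceil\frac{C_2\log(n/\delta)}\varepsilon\Big\rceil,\quad m=\frac n{100K},\quad\lambda=\frac{12\alpha G}n,\quad Q=BR+\frac{\phi(0)}G.$$
Then $4\alpha\le K$, $\lambda\le G$ and $1\le m\le n\varepsilon/\log(n/\delta)$. Let $T=2^J$ with $n^2\le T<2n^2$. The remaining objects in Algorithm 1 are defined in the paragraphs that follow it.

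---

**Algorithm 1.** Private linear classification with hidden noise covariance.

1. **Scale selection.** For each $\chi\in\{0,1\}$, run Search over $s=2^jR/n^4$, $0\le j\le\lceil\log_2(2n^4)\rceil$, with queries $\alpha-\kappa_{\chi,s}(D)$ and $\Delta=1$. Call the result $s_\chi$. Put
$$\tau_0=8s_0\sqrt m,\quad\mathcal E_0=\frac{\tau_0}n\Big(\frac{\sqrt{r\log(1/\delta)}}\varepsilon+\alpha\Big),\qquad\tau_1=65ms_1,\quad\mathcal E_1=s_1.$$
Keep the $\chi$ with smaller $\mathcal E_\chi$, and write $s,\tau,\mathcal E$ for its parameters.
2. **Weights.** Compute the weights $p$ for $(\chi,s)$.
3. **Regularization.** Let $\rho_0=G\mathcal E/B$. Run Search over $\rho=2^j\rho_0$, $0\le j\le\lceil\log_2(2n)\rceil$, with queries $12B-\|w_\rho\|$ and $\Delta=8B/\alpha$.
4. **Noisy descent.** Draw $\zeta_1,\dots,\zeta_T$ from (3). With $\eta=1/(\rho_0T)$ and $w_1=0$, iterate
$$w_{t+1}=(1-\eta\rho)w_t-\eta\big(g(w_t)+\zeta_t\big).$$
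Let $\bar w=\frac1T\sum_{t=1}^Tw_t$.
5. **Intercept.** Run Search over $b=jQ/n^3$, $-n^9\le j\le n^9$, with queries $f'_+(b)$ and $\Delta=3G/n$. Call the result $\hat b$.
6. **Return** $\theta_{\rm prv}=(\bar w,\hat b)$.

---

For either value of $\chi$,
$$\mathcal E\ge\alpha\tau/n\qquad\text{and}\qquad\eta\rho\le4n/T\le1/2.\tag{2}$$

**Private search.** Given queries $q_1,\dots,q_N$ and $\Delta>0$, Search draws independent $Z_0\sim\mathrm{Lap}(16\Delta/\varepsilon)$ and $Z_j\sim\mathrm{Lap}(32\Delta/\varepsilon)$. It returns the first $j$ with $q_j+Z_j\ge Z_0$, or $N$ if there is none.

**Lemma 2.** If two query lists differ by at most $\Delta$ in each entry, either output is $(\varepsilon/8,0)$-dominated by the other. Let $a=64\Delta\log((N+1)/\beta)/\varepsilon$. With probability at least $1-\beta$, the output $j$ satisfies $q_i<a$ for all $i<j$, and also $q_j>-a$ unless $j=N$.

The first claim is the privacy of AboveThreshold (Dwork and Roth, 2014, Theorem 3.23). The second holds when all $|Z_i|<a/2$, and so follows from a union bound. We say that a search *succeeds* if the conclusion holds with $a=\alpha\Delta$. By the choice of $C_1$, each of our four searches succeeds with probability at least $1-n^{-9}$.

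**Stable weights.** Fix $\chi$ and $s$. For a weight vector $p$, define
$$\Sigma_p=\frac1{2n^2}\sum_{i,j}p_ip_jx_{ij}x_{ij}^\top,\qquad|v|_p^2=v^\top(\chi\Sigma_p+s^2I)^{-1/2}v.$$
We identify sets with their indicator vectors. Since the square root is operator monotone, increasing $p$ can only decrease $|v|_p$.

For an integer $0\le k\le3K$, call $S\subseteq[n]$ *$k$-good* if every $i\in S$ has at least $n-k$ indices $j\in S$ with
$$|x_{ij}|_S^2\le\Big(1+\frac k{3K}\Big)ms.$$
Unions of $k$-good sets are $k$-good. Hence there is a largest one, $S_k$, and it is found by repeatedly deleting violating points from $[n]$. Clearly $S_k\subseteq S_{k+1}$. Let $\kappa(D)=\kappa_{\chi,s}(D)$ be the first $k$ with $S_k\ne\emptyset$, or $3K$ if there is none. The weights are
$$p_i=\frac1K\,\#\{k:K<k\le2K,\ i\in S_k\}.$$
Primes denote the corresponding objects for a neighbor $D'$, and we allow $D'=D$. We regard $p$ and $p'$ as vectors on the $n+1$ records of the two datasets, with weight zero on the absent record.

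**Lemma 3 (Appendix B.1).**

(a) $|\kappa(D)-\kappa(D')|\le1$.

(b) $\kappa(D)=0$ in each of these cases: $s\ge2R$; $\chi=0$ and $s\ge\mathrm{diam}(D)/\sqrt m$; $\chi=1$ and $s\ge\nu(D)/m$.

(c) If $\kappa(D),\kappa(D')\le K$, then $\sum_ip_i\ge n-\kappa(D)$ and $\|p-p'\|_1\le4$. Moreover, all $i,j\in\mathrm{supp}\,p\cup\mathrm{supp}\,p'$ satisfy $|x_{ij}|_p^2\le64ms$ and $\|x_{ij}\|\le\tau$.

**Centering without a center.** We minimize over the intercept instead of releasing a mean. Define
$$\psi_i(u)=\phi(y_iu)+\lambda|u|,\qquad P(w,b)=\frac1n\sum_ip_i\psi_i(w\cdot x_i+b),\qquad F(w)=\min_bP(w,b).$$
Each $\psi_i$ is convex, coercive and $2G$-Lipschitz. Given $w$, take the smallest minimizing $b$. Then take the smallest $\vartheta\in[0,1]$ for which the numbers
$$a_i=(1-\vartheta)\psi'_{i,-}(w\cdot x_i+b)+\vartheta\,\psi'_{i,+}(w\cdot x_i+b)$$
satisfy $\sum_ip_ia_i=0$. Here $\psi'_{i,\pm}$ are the one-sided derivatives, and $\vartheta$ exists because $b$ is optimal. Put $g(w)=\frac1n\sum_ip_ia_ix_i$. Since $(g(w),0)\in\partial P(w,b)$, we have $g(w)\in\partial F(w)$. If $p=0$, put $g=0$.

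**Lemma 4.** If $\kappa(D),\kappa(D')\le K$, then for all $w$,
$$|g(w)-g'(w)|_p\le\frac{64G\sqrt{ms}}n,\qquad\|g(w)-g'(w)\|\le\frac{8G\tau}n,\qquad\|g(w)\|\le2G\tau.$$

*Proof.* Define $a_i$ and $a_i'$ on all $n+1$ records, using $(b,\vartheta)$ and $(b',\vartheta')$ respectively. Every $a_i$ is nondecreasing in the lexicographic order on $(b,\vartheta)$. Thus the differences $a_i-a_i'$ are all nonnegative or all nonpositive. Using $\sum p_ia_i=\sum p_i'a_i'=0$,
$$\sum_ip_i|a_i-a_i'|=\Big|\sum_ip_i(a_i-a_i')\Big|=\Big|\sum_i(p_i'-p_i)a_i'\Big|\le8G.$$
The numbers $c_i=p_ia_i-p_i'a_i'$ therefore satisfy $\sum|c_i|\le16G$ and $\sum c_i=0$. In any norm, $\sum c_ix_i$ consequently has length at most $8G$ times the diameter of the union of the supports. Lemma 3(c) gives the first two claims. For the third, write $g(w)=\frac1n\sum_ip_ia_ix_{ij}$ for any $j\in\mathrm{supp}\,p$. ∎

**Regularization.** A classifier of large norm could have a large loss on the few downweighted points. Step 3 prevents this. Let $w_\rho$ be the minimizer of $\Phi(w)=F(w)+\frac\rho2\|w\|^2$.

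**Lemma 5 (Appendix B.2).** Suppose $\kappa(D),\kappa(D')\le K$. The queries of step 3 differ by at most $8B/\alpha$ between $D$ and $D'$. If the search succeeds, then $\|w_\rho\|\le20B$, and either $\rho=\rho_0$ or $\|w_\rho\|\ge2B$.

**Correlated noise.** Consider the orthonormal Haar basis of $\mathbb R^T$. Level $0$ consists of the constant vector. Level $\ell\in[J]$ has one vector for each of the $2^{\ell-1}$ dyadic intervals of length $T2^{1-\ell}$. That vector is supported on the interval and takes opposite constant values on its two halves. For each basis vector $h$, of level $\ell$, independently draw $N_h\sim\mathcal N(0,\gamma^2H_\ell)$, and set
$$\zeta_t=\sum_hh(t)N_h,\qquad H_\ell=\big(\chi\Sigma_p+2^{\chi\ell}s^2I\big)^{1/2},\qquad\gamma=\frac{C_0G\sqrt{Tms\log(1/\delta)}}{n\varepsilon}.\tag{3}$$

For $\chi=0$ this is independent isotropic noise. For $\chi=1$, using $H_0$ at every level would expose $T$ independent samples from a data-dependent Gaussian, which would reveal too much about $\Sigma_p$. The growing floor $2^\ell s^2$ prevents this. Level $\ell$ has at most $2^\ell$ samples, and the floor reduces the squared relative sensitivity of their covariance by a factor $2^\ell$. Along the data, the bound on the extra variance grows by a factor $2^\ell$, but cancellation in partial sums reduces it by the same factor. All levels therefore obey the same bounds, both for privacy loss and for error.

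**Lemma 6 (Appendix B.3).** Fix $\chi,s,\rho$ with $\kappa(D),\kappa(D')\le K$. The output of step 4 on $D$ is $(\varepsilon/2,\delta/2)$-dominated by its output on $D'$.

**Lemma 7 (Appendix B.4).** Condition on successful searches in steps 1 and 3. For all $w^*$ with $\|w^*\|\le B$ and all $x\in\mathbb R^d$,
$$\mathbb E[F(\bar w)]-F(w^*)\le O(GB\mathcal E),\qquad\mathbb E[(\bar w\cdot x)^2]=O(B^2\|x\|^2).$$

**Recovering the intercept.** Let $Z(b)=\frac1n\sum_i|\bar w\cdot x_i+b|$ and $f(b)=L(\bar w,b)+\frac\lambda4Z(b)$. For fixed $\bar w$, replacing a record changes the right derivative $f'_+(b)$ by at most $3G/n$.

**Lemma 8 (Appendix B.5).** If the search in step 5 succeeds, then for all $|b|\le n^6Q$,
$$L(\bar w,\hat b)\le L(\bar w,b)+\tfrac\lambda2Z(b)+2GQ/n^3.$$

Appendix B.6 combines these lemmas to prove Theorem 1. The algorithm uses $\mathrm{poly}(n,d)$ arithmetic operations, eigendecompositions and one-dimensional convex minimizations. The norms in step 3 are needed only to accuracy $B/n$, which polynomially many subgradient steps provide. This approximation changes only the numerical constants of that step.

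## 6 Lower bound

We embed a coordinate-wise instance of the kind used by Song et al. (2021) in a feature set with the prescribed covariance.

**Proof of Theorem 2.** After a rotation, $\Sigma=\mathrm{diag}(\sigma_j^2)$. Let $\Gamma=\sum_j\sigma_j$. The values $\sigma_j\ge\Gamma/(2d)$ sum to at least $\Gamma/2$ and lie in $O(\log 2d)$ dyadic ranges. Hence there are $\sigma>0$ and a set $\mathcal I\subseteq[d]$, whose size $k$ is a power of two, such that
$$\sigma\le\sigma_j\le2\sigma\ \ (j\in\mathcal I),\qquad k\sigma=\Omega(\Gamma/\log 2d).$$

*Features.* Split the records into $n/4$ quadruples, and assign $N=n/(4k)$ quadruples to each $j\in\mathcal I$. Fix a Hadamard matrix of order $n/4\ge d$. Let $f_q\in\mathbb R^d$ vanish on $\mathcal I$, and let its coordinate $l\notin\mathcal I$ be $\sigma_l$ times the $(q,l)$ entry of that matrix. If quadruple $q$ is assigned to $j$, its features are
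$$u\sqrt k\,\sigma_je_j+u'f_q,\qquad u,u'\in\{-1,1\}.$$
These features have mean zero and covariance $\Sigma$. Each satisfies $x^\top\Sigma^{-1/2}x=k\sigma_j+\sum_{l\notin\mathcal I}\sigma_l\le2\Gamma$. Lemma 1(a) gives $\nu(D)\le8\Gamma$.

*Labels.* Let $h=2\lceil1/\varepsilon\rceil\le4/\varepsilon\le N$, and let $t\in\{-1,1\}^{\mathcal I}$. Give the point above the label $uc_q$. Among the quadruples assigned to $j$, a fixed set of $h$ have $c_q=t_j$. The rest are split evenly between $c_q=1$ and $c_q=-1$. Take $M=B\sigma$.

Put $z_j=\sqrt k\,\sigma_jw_j$. Jensen's inequality within each quadruple gives
$$L(\theta)\ge\frac4n\sum_{j\in\mathcal I}\Big[\frac{N-h}2\big(\phi(z_j)+\phi(-z_j)\big)+h\,\phi(t_jz_j)\Big],$$
with equality when $b=0$ and $w$ is supported on $\mathcal I$. Both terms in the bracket are minimized at $z_j=t_jM$. This gives a minimizer $\theta^*$ that satisfies Assumption 1 and $\|\theta^*\|\le M/\sigma=B$. It also gives
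$$L(\theta)-L(\theta^*)\ge\frac{4hGM}n\,\#\{j\in\mathcal I:t_jw_j\le0\}.$$

*Privacy.* Flipping $t_j$ changes $4h\le16/\varepsilon$ records. For small enough $c$, group privacy gives
$$\Pr\nolimits_{t_j=1}(w_j>0)\le e^{16}\Pr\nolimits_{t_j=-1}(w_j>0)+\tfrac12.$$
For uniformly random $t$, it follows that $\Pr(t_jw_j\le0)\ge e^{-16}/4$ for each $j$. Some $t$ therefore has expected gap $\Omega(GBk\sigma/(n\varepsilon))$. ∎

The construction also shows that Theorem 1 cannot hold for all datasets with $\mathrm{tr}\,\Sigma(D)^{1/2}$ in place of $\nu(D)$. Padding with zero features and balanced labels preserves the lower bound on $n$ times the gap, while $\mathrm{tr}\,\Sigma(D)^{1/2}$ decays like $n^{-1/2}$.

## 7 Discussion

Private linear classification can exploit both the location and the shape of the features without first releasing an estimate of either. Unlike in mean estimation, noise in a direction where the features barely vary has little effect on the loss, and our algorithm uses this slack to hide the covariance.

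Several questions remain. The upper and lower bounds differ by logarithmic factors, and Theorem 2 supplies one hard feature set per covariance, so it does not prove optimality on every feature set. Our running time is a large polynomial, and we have not run experiments. A minibatch version and an extension to multiclass losses would be natural next steps.

## A Proof of Theorem 3

Fix $j\in[k]$. Every gradient is a multiple of an augmented feature vector, which has norm at least $1$. So coordinate $j$ of a clipped gradient has magnitude at most $C_{\rm clip}k^{-1/2}$, and it vanishes unless the example has index $j$. Thus $\mathbb E|\hat g_t(j)|\le C_{\rm clip}k^{-3/2}$.

With $c_t=(T-t)/T$, coordinate $j$ of the output is $w(j)=X+Y$, where
$$X=-\eta\sum_{t=0}^{T-1}c_t\hat g_t(j),\qquad Y=-\eta\sum_{t=0}^{T-1}c_tN_t(j).$$
Since $\sum c_t^2\ge T/3$, the centered Gaussian $Y$ has standard deviation $v\ge\eta TC_{\rm clip}/(\sqrt3\,n\varepsilon)$. Markov's inequality gives $\Pr(|X|>v)\le\sqrt3\,n\varepsilon k^{-3/2}<0.1$. Also $\Pr(Y\le-v)>0.15$. Hence $\Pr(w(j)\le0)\ge0.05$.

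By Jensen's inequality, the average loss on the examples with index $j$ is at least $\phi(k^{-1/2}w(j))$. This is at least $1$ when $w(j)\le0$. Averaging over $j$ proves the theorem. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 3

We start with a perturbation bound.

**Lemma 9.** Let $p,q$ be nonnegative weight vectors on a common list of points, each of total weight at most $n$. Suppose $|x_{ij}|_p^2\le a\,ms$ on the union of their supports. For $t\ge1$, put $A=\chi\Sigma_p+t^2s^2I$ and $A'=\chi\Sigma_q+t^2s^2I$. Then
$$\|A^{-1/2}(A'-A)A^{-1/2}\|_F\le\frac{a\|p-q\|_1}{100Kt}.$$

*Proof.* Comparing eigenvalues gives $A^{-1}\preceq(ts)^{-1}(\chi\Sigma_p+s^2I)^{-1/2}$. So $\|A^{-1/2}x_{ij}x_{ij}^\top A^{-1/2}\|_F\le am/t$ on the union of the supports. Also $\sum_{i,j}|p_ip_j-q_iq_j|\le2n\|p-q\|_1$. Apply the triangle inequality and $m/n=1/(100K)$. ∎

A nonempty $k$-good set $S$ has at least $n-k$ elements. Since $n-k>n/2$, any two of its points are close to a common third point. Therefore
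$$|x_{ij}|_S^2\le8ms\qquad(i,j\in S).\tag{4}$$

*(a)* Let $i_0$ be the replaced index, and let $S$ be $k$-good for $D$ with $k<3K$. By (4), Lemma 9 and operator monotonicity, deleting $i_0$ multiplies $|v|_S^2$ by at most
$$(1-0.08/K)^{-1/2}\le1+1/(6K).$$
Consecutive thresholds in the definition of goodness have ratio at least $1+1/(6K)$. Each remaining point loses at most one close index. Hence $S\setminus\{i_0\}$ is $(k+1)$-good for $D'$, and
$$S_k\setminus\{i_0\}\subseteq S'_{k+1}.\tag{5}$$
A nonempty $S_k$ has at least two elements, so $\kappa(D')\le\kappa(D)+1$. The other direction is symmetric.

*(b)* It suffices to show $|x_{ij}|_{[n]}^2\le ms$ for all pairs. In the first two cases, use $|x_{ij}|^2_{[n]}\le\mathrm{diam}(D)^2/s\le ms$. In the third, apply Definition 1 with $\nu=ms$, noting that $ms/(n\varepsilon)\le s$.

*(c)* We have $p_i=1$ on $S_{\kappa(D)}$, which gives the bound on the total weight. By (5) and its symmetric version, $|p_i-p_i'|\le1/K$ for every common record. Both weights equal $1$ on $S^\circ=(S_K\cap S_K')\setminus\{i_0\}$, which omits at most $2K$ common records. The common records thus contribute at most $2$ to $\|p-p'\|_1$. The two remaining records contribute at most $2$.

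The support of $p$ is $S_{2K}$, and $|S_{2K}\setminus S^\circ|\le3K$. Apply Lemma 9 to these two sets with $a=8$ and $t=1$. The relative perturbation is at most $0.24$, so $|x_{ij}|^2_{S^\circ}\le16ms$ on $\mathrm{supp}\,p$. The same holds on $\mathrm{supp}\,p'$. The supports intersect, so $|x_{ij}|^2_{S^\circ}\le64ms$ on their union. Since $p\ge\mathbf 1_{S^\circ}$, the same bound holds for $|x_{ij}|_p^2$.

Let $d_0$ be the Euclidean diameter of this union. If $\chi=0$, then $d_0^2\le64ms^2$. If $\chi=1$, then $\|\Sigma_p\|\le d_0^2$, so $d_0^2\le64ms(d_0+s)$. As $m\ge1$, this forces $d_0\le65ms$. ∎

### B.2 Proof of Lemma 5

Integrating subgradients along line segments and using Lemma 4 shows that $F-F'$ is $(8G\tau/n)$-Lipschitz and that $F$ is $2G\tau$-Lipschitz. Strong convexity gives
$$\rho\|w_\rho-w_\rho'\|^2\le(F-F')(w_\rho')-(F-F')(w_\rho).$$
By (2), it follows that $\|w_\rho-w'_\rho\|\le8G\tau/(n\rho_0)\le8B/\alpha$.

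We also have $\rho\|w_\rho\|\le2G\tau$, so $\|w_\rho\|\le B$ at the last grid point. A successful search therefore returns $\rho$ with $\|w_\rho\|\le20B$. If $\rho\neq\rho_0$, success also gives $\|w_{\rho/2}\|>4B$.

Put $a=\|w_\rho\|$ and $a'=\|w_{\rho/2}\|$. Monotonicity of $\partial F$ gives
$$\big(-\rho w_\rho+\tfrac\rho2w_{\rho/2}\big)\cdot(w_\rho-w_{\rho/2})\ge0.$$
By Cauchy–Schwarz, this implies $(2a-a')(a-a')\le0$. Hence $a\ge a'/2>2B$. ∎

### B.3 Proof of Lemma 6

**Lemma 10.** Let $A$ be positive definite and $A/2\preceq A'\preceq2A$. With $H=A^{1/2}$ and $H'=A'^{1/2}$,
$$\|H^{-1/2}(H'-H)H^{-1/2}\|_F\le\|A^{-1/2}(A'-A)A^{-1/2}\|_F.$$

*Proof.* If $H'u=au$ and $Hv=bv$, then
$$u^\top H'^{-1/2}(H'-H)H^{-1/2}v=\frac{a-b}{\sqrt{ab}}\,u\cdot v,\qquad u^\top A'^{-1/2}(A'-A)A^{-1/2}v=\frac{a^2-b^2}{ab}\,u\cdot v.$$
The second number is at least twice the first in magnitude. Sum their squares over orthonormal eigenbases. Then use $\|H^{-1/2}H'^{1/2}\|\le2^{1/4}$ and $\|A'^{-1/2}A^{1/2}\|\le2^{1/2}$ to change the left factors. The resulting constant is $2^{3/4}/2<1$. ∎

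To prove Lemma 6, consider a hybrid run that uses the gradients $g'$ of $D'$ and the noise distribution of $D$.

*Changing the gradients.* Every $H_\ell\succeq H_0$, and the Haar basis is orthonormal. So the noise is distributed as $\zeta^\circ+\zeta^+$, where the $\zeta_t^\circ$ are i.i.d. $\mathcal N(0,\gamma^2H_0)$ and $\zeta^+$ is an independent sequence. Condition on $\zeta^+$. The true run and the hybrid are then the same post-processing of $T$ adaptive Gaussian mechanisms. By Lemma 4, after whitening by $\gamma^2H_0$, their means differ by at most $\mu=64G\sqrt{ms}/(n\gamma)$ at each step.

Such a composition has Rényi divergence at most $q\varrho$ at every order $q>1$, where
$$\varrho=\frac{T\mu^2}2=\frac{2048\,\varepsilon^2}{C_0^2\log(1/\delta)}.$$
This implies $(\varrho+2\sqrt{\varrho\log(1/\beta)},\beta)$-domination for all $\beta\in(0,1)$ (Bun and Steinke, 2016). For large $C_0$, the true run is $(\varepsilon/4,\delta/8)$-dominated by the hybrid. Averaging over $\zeta^+$ preserves this.

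*Changing the covariance.* The hybrid and the run on $D'$ apply the same function to the coefficients $(N_h)$. It suffices to compare the two laws of these coefficients. They coincide if $\chi=0$.

For $\chi=1$, apply Lemma 9 with $a=64$ and $t=2^{\ell/2}$, and then Lemma 10:
$$\|H_\ell^{-1/2}(H_\ell'-H_\ell)H_\ell^{-1/2}\|_F\le3\cdot2^{-\ell/2}/K.$$
After whitening, the two joint laws are $\mathcal N(0,I)$ and $\mathcal N(0,I+X)$ with $X$ block diagonal. Level $\ell$ has at most $2^\ell$ blocks, so
$$\|X\|\le3/K,\qquad\|X\|_F^2\le9(J+1)/K^2.$$

Let $\beta_j$ be the eigenvalues of $X$. Under the first law, the log-likelihood ratio is
$$\frac12\sum_j\Big[\log(1+\beta_j)-\frac{\beta_j}{1+\beta_j}\Big]-\frac12\sum_j\frac{\beta_j}{1+\beta_j}(Y_j^2-1),$$
with independent standard Gaussians $Y_j$. The first sum is $O(\|X\|_F^2)$. By Bernstein's inequality, with probability at least $1-\delta/8$ the second is $O(\|X\|_F\sqrt{\log(16/\delta)}+\|X\|\log(16/\delta))$. The total is $O(\log(n/\delta)/K)$, which is at most $\varepsilon/4$ for large $C_2$.

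So the hybrid is $(\varepsilon/4,\delta/8)$-dominated by the run on $D'$. Chaining the two comparisons proves the lemma. ∎

### B.4 Proof of Lemma 7

Success in step 1 and Lemma 3(b) give $\kappa(D)\le2\alpha\le K$. Lemmas 3–5 therefore apply with $D'=D$.

*Splitting the noise.* If $\chi=1$, let $\Lambda=\Sigma_pH_0^{-1}$. If $\chi=0$, let $\Lambda=s\Pi$, where $\Pi$ projects onto the range of $\Sigma(D)$. In both cases $0\preceq\Lambda\preceq H_\ell$. We may thus write $\zeta=\xi+\tilde\xi$, where the $\xi_t$ are i.i.d. $\mathcal N(0,\gamma^2\Lambda)$. The sequence $\tilde\xi$ is independent of $\xi$, and has independent Haar coefficients with covariances $\gamma^2(H_\ell-\Lambda)$.

Define $z_1=0$, $z_{t+1}=(1-\eta\rho)z_t-\eta\tilde\xi_t$ and $v_t=w_t-z_t$. With $g_t=g(w_t)$,
$$v_{t+1}=v_t-\eta(g_t+\rho v_t+\xi_t).$$
Here $\xi_t$ is independent of $(v_t,g_t)$, because that pair depends only on $\tilde\xi$ and $\xi_1,\dots,\xi_{t-1}$. We claim that
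$$\eta^2\gamma^2T\,\mathrm{tr}\,\Lambda=O(B^2),\qquad\mathbb E(x\cdot z_t)^2=O(B^2\|x\|^2),\qquad\mathbb E(x_{ij}\cdot z_t)^2=O(B^2\mathcal E^2),\tag{6}$$
for all $x\in\mathbb R^d$ and all $i,j\in\mathrm{supp}\,p$.

*Proof of (6).* For a given prefix of $[T]$, at most one Haar vector per level has a nonzero sum over that prefix. At level $\ell$, the square of this sum is at most $T2^{-\ell}$.

The coefficients of $\tilde\xi_1,\dots,\tilde\xi_{t-1}$ in $-z_t/\eta$ are nondecreasing and lie in $[0,1]$. So $-z_t/\eta$ is a nonnegative combination of interval sums, with total weight at most $1$. Each interval sum is a difference of two prefix sums. Hence
$$\mathbb E(x\cdot z_t)^2\le4\eta^2\gamma^2T\sum_{\ell=0}^J2^{-\ell}\,x^\top(H_\ell-\Lambda)x.\tag{7}$$
Put $\omega=m\log(1/\delta)/(n\varepsilon)^2\le1$, so that $\eta^2\gamma^2T=C_0^2B^2s\omega/\mathcal E^2$.

If $\chi=0$, then $\mathcal E^2\ge s^2\omega r$ and $\mathrm{tr}\,\Lambda\le sr$. Also $H_\ell-\Lambda=s(I-\Pi)$ has norm at most $s$ and annihilates every $x_{ij}$. This gives (6).

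If $\chi=1$, then $\mathcal E=s$, and $\omega m(J+1)=O(1)$ because $m\le n\varepsilon/\log(n/\delta)$. Lemma 3(c) gives
$$\mathrm{tr}\,\Lambda=\frac1{2n^2}\sum_{i,j}p_ip_j|x_{ij}|_p^2\le32ms,$$
which proves the first part of (6). All the matrices involved commute, so
$$H_\ell-\Lambda\preceq H_\ell-\Sigma_pH_\ell^{-1}=2^\ell s^2H_\ell^{-1}.$$
The right side is at most $2^{\ell/2}sI$, so the sum in (7) is at most $4s\|x\|^2$. It is also at most $2^\ell s^2H_0^{-1}$, so for $x=x_{ij}$ the sum is at most $64(J+1)ms^3$. These two bounds prove the rest of (6).

*Descent.* Fix $j\in\mathrm{supp}\,p$ and define the seminorm $V(z)=\frac{2G}n\sum_ip_i|x_{ij}\cdot z|$. By (6), $\mathbb EV(z_t)=O(GB\mathcal E)$. Shifting the intercept by $-z\cdot x_j$ shows that $|F(v+z)-F(v)|\le V(z)$. The identity $\sum p_ia_i=0$ gives $|g_t\cdot z|\le V(z)$.

Let $u=w_\rho$. The subgradient inequality at $w_t=v_t+z_t$ now yields
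$$\Phi(v_t)-\Phi(u)\le(g_t+\rho v_t)\cdot(v_t-u)-\tfrac\rho2\|v_t-u\|^2+2V(z_t).$$
Expanding the recursion for $v_t$ gives
$$\mathbb E\,(g_t+\rho v_t)\cdot(v_t-u)=\frac{\mathbb E\|v_t-u\|^2-\mathbb E\|v_{t+1}-u\|^2}{2\eta}+\frac\eta2\mathbb E\|g_t+\rho v_t\|^2+\frac{\eta\gamma^2}2\mathrm{tr}\,\Lambda.$$
Both $\|g_t\|$ and $\rho\|u\|$ are at most $2G\tau$, so $\|g_t+\rho v_t\|^2\le32G^2\tau^2+2\rho^2\|v_t-u\|^2$. Since $\eta\rho\le1/2$, the contribution of the last term is canceled by $-\frac\rho2\|v_t-u\|^2$. Average over $t$, and let $\bar v$ be the average of the $v_t$:
$$\mathbb E\Phi(\bar v)-\Phi(u)\le\frac{\|u\|^2+\eta^2\gamma^2T\,\mathrm{tr}\,\Lambda}{2\eta T}+16\eta G^2\tau^2+O(GB\mathcal E)=O(GB\mathcal E).\tag{8}$$
The last step uses $\|u\|\le20B$, $\eta T=B/(G\mathcal E)$, $\tau\le n\mathcal E$ and $T\ge n^2$.

Strong convexity and $\rho\ge\rho_0$ give $\mathbb E\|\bar v-u\|^2=O(B^2)$. Hence $\mathbb E\|\bar v\|^2=O(B^2)$, and (6) gives the second claim of the lemma.

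*Removing the regularizer.* Since $\Phi(u)\le\Phi(w^*)$,
$$F(\bar v)-F(w^*)\le\Phi(\bar v)-\Phi(u)+\tfrac\rho2\big(B^2-\|\bar v\|^2\big).$$
If $\rho=\rho_0$, the last term is at most $GB\mathcal E/2$. Otherwise $\|u\|\ge2B$. The last term can then be positive only if $\|\bar v-u\|\ge B$, so it is at most $\frac\rho2\|\bar v-u\|^2\le\Phi(\bar v)-\Phi(u)$. The first claim follows from (8) and $F(\bar w)\le F(\bar v)+\frac1T\sum_tV(z_t)$. ∎

### B.5 Proof of Lemma 8

On success, $f'_+(\hat b)>-\lambda/4$ unless $\hat b$ is the last grid point. Also $f'_+<\lambda/4$ at the preceding grid point, if there is one. The function $f$ is convex and $2G$-Lipschitz, and the grid has spacing $Q/n^3$. Therefore, for all $|b|\le n^6Q$,
$$f(\hat b)\le f(b)+\tfrac\lambda4|b-\hat b|+2GQ/n^3.$$
Substitute $|b-\hat b|\le Z(b)+Z(\hat b)$ and cancel $\frac\lambda4Z(\hat b)$ from both sides. ∎

### B.6 Proof of Theorem 1

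**Privacy.** Fix neighbors $D,D'$. Step 1 is $(\varepsilon/4,0)$-DP by Lemmas 2 and 3(a). Apply Lemma 2 with $\beta=\delta/4$ to both of its searches, recalling that $\kappa=0$ at the last grid point. For large $C_2$, with probability at least $1-\delta/2$ under $D$, the selected pair $(\chi,s)$ has $\kappa(D)\le K-1$. It then also has $\kappa(D')\le K$.

For each such outcome, step 3 costs $(\varepsilon/8,0)$ by Lemma 5, step 4 costs $(\varepsilon/2,\delta/2)$ by Lemma 6, and step 5 costs $(\varepsilon/8,0)$. Composing these and adding the exceptional probability $\delta/2$ gives $(\varepsilon,\delta)$-DP.

**Utility on success.** Condition on successful searches in steps 1 and 3. Lemma 3(b) gives
$$s_0\le\max\{2\,\mathrm{diam}(D)/\sqrt m,\ R/n^4\},\qquad s_1\le\max\{2\nu(D)/m,\ R/n^4\}.$$
Using $r\le n$ and $m\log(1/\delta)\le(n\varepsilon)^2$, we obtain
$$\mathcal E=O\Big(\frac1{n\varepsilon}\min\Big\{\nu(D)\log\frac n\delta,\ \mathrm{diam}(D)\Big(\sqrt{r\log\tfrac1\delta}+\log n\Big)\Big\}+\frac R{n^3}\Big).\tag{9}$$

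We next account for the downweighted points, which have total missing weight $\sum_{i\in[n]}(1-p_i)\le2\alpha$. Let $\bar b$ minimize $P(\bar w,\cdot)$. Put $u_i=\bar w\cdot x_i+\bar b$ and $u_i^*=w^*\cdot x_i+b^*$. Assumption 1 gives $|u_i^*|\le B\,\mathrm{diam}(D)$. Also $|u_i|\le Z(\bar b)+Y_i$, where $Y_i=\frac1n\sum_j|\bar w\cdot x_{ij}|$. By Lemma 7, $\mathbb EY_i=O(B\,\mathrm{diam}(D))$.

Split $\frac1n\sum_i(\psi_i(u_i)-\psi_i(u_i^*))$ into the parts with weights $p_i$ and $1-p_i$. Since $P(\theta^*)\ge F(w^*)$,
$$L(\bar w,\bar b)+\lambda Z(\bar b)-L(\theta^*)\le\lambda B\,\mathrm{diam}(D)+F(\bar w)-F(w^*)+\frac{2G}n\sum_i(1-p_i)\big(Z(\bar b)+Y_i+B\,\mathrm{diam}(D)\big).$$
The coefficient of $Z(\bar b)$ on the right is at most $4\alpha G/n\le\lambda/2$. Moving this term to the left and applying Lemma 7,
$$\mathbb E\big[L(\bar w,\bar b)+\tfrac\lambda2Z(\bar b)\big]-L(\theta^*)\le O\big(GB\mathcal E+\alpha GB\,\mathrm{diam}(D)/n\big).\tag{10}$$
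By (9) and $\mathrm{diam}(D)\le2\nu(D)$, the right side is within the bound of the theorem.

Let $U=n^6Q$. Lemma 8 bounds $L(\theta_{\rm prv})$ by the bracket in (10) plus $2GQ/n^3$, unless $|\bar b|>U$ or the last search fails. The bracket and $L(\theta^*)$ are nonnegative. It therefore suffices to show that each exceptional event contributes $O(GQ/n^3)$ to $\mathbb E[L(\theta_{\rm prv})]$.

**A large intercept.** Keep the same conditioning, and let $W=\max_i|\bar w\cdot x_i|$. Lemma 7 gives $\mathbb EW^2=O(nQ^2)$. Since $\sum p_i\ge n/2$,
$$\tfrac\lambda2(|\bar b|-W)\le P(\bar w,\bar b)\le P(\bar w,0)\le\phi(0)+2GW.$$
As $\lambda\ge12G/n$, this gives $|\bar b|\le n(W+Q)$. On the event $|\bar b|>U$,
$$L(\theta_{\rm prv})\le G(Q+W+U)\le2Gn(W+Q)\le2Gn^2(W+Q)^2/U.$$
The last expression has expectation $O(GQ/n^3)$.

**A failed search.** For any outcome of steps 1–3, we have
$$s/n\le\mathcal E,\qquad R/n^4\le s\le4R,\qquad\|g\|\le2GR,\qquad\|H_J\|=O(nR).$$
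The gradients thus contribute at most $2\eta TGR^2\le2n^5BR$ to $|\bar w\cdot x_i|$. The noise contributes a centered Gaussian of variance at most $\eta^2\gamma^2T\|H_J\|R^2=O(n^7B^2R^2)$. Hence the upper bound
$$L(\theta_{\rm prv})\le G\Big(Q+U+\frac1n\sum_i|\bar w\cdot x_i|\Big)$$
has expectation $O(GU)$, conditionally on any outcome of steps 1–3. Each search fails with probability at most $n^{-9}$, conditionally on everything before it. Failures therefore contribute $O(GU/n^9)=O(GQ/n^3)$.

Since $GQ=GBR+\phi(0)$, the theorem follows. ∎

## C Proof of Lemma 1

*(a)* Every $x_{ij}$ lies in the range of $\Sigma(D)$, and adding a multiple of $I$ decreases the quadratic form on that range. The average follows from $\frac1{n^2}\sum_{i,j}x_{ij}x_{ij}^\top=2\Sigma(D)$.

*(b)* The left side in Definition 1 is at most $n\varepsilon\,\mathrm{diam}(D)^2/\nu$, which gives the upper bound. Since $\|\Sigma(D)\|\le\mathrm{diam}(D)^2$, every feasible $\nu$ satisfies $\mathrm{diam}(D)^2\le\nu(\mathrm{diam}(D)+\nu)$. This gives the lower bound.

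*(c)* Let $\Sigma$ be the population covariance, and let $V$ be the expression inside $O(\cdot)$. We may assume $V>0$. For a large constant $C_3$, put $s=C_3V/(n\varepsilon)$ and $A=\Sigma+s^2I$. For the minimizing $k$,
$$\mathrm{tr}(\Sigma A^{-1/2})\le\sum_{j\le k}\sigma_j+\frac1s\sum_{j>k}\sigma_j^2\le2V.$$
So $S=A^{-1/2}\Sigma A^{-1/2}$ satisfies $\|S\|\le1$ and $\mathrm{tr}\,S\le2V/s\le2n/C_3$.

We use the following consequence of Koltchinskii and Lounici (2017). Let $\hat S$ be the second-moment matrix of $N$ independent $\mathcal N(0,S)$ vectors, where $\|S\|\le1$, and let $t\ge1$. With probability at least $1-e^{-t}$,
$$\|\hat S-S\|=O(\sqrt q+q),\qquad q=(\mathrm{tr}\,S+t)/N.$$

The matrix $A^{-1/2}\Sigma(D)A^{-1/2}$ is distributed as $(1-1/n)\hat S$ with $N=n-1$. Take $t=\log n$. For large $C_3$ and $n$, this matrix is within $1/2$ of $S$ with probability at least $1-1/n$. In that case $\Sigma(D)+s^2I\succeq A/2$.

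Gaussian norm concentration and a union bound show that, with probability at least $1-1/n$, every pair satisfies
$$x_{ij}^\top A^{-1/2}x_{ij}=O\big(\mathrm{tr}(\Sigma A^{-1/2})+\sigma_1\log n\big)=O(V).$$
The constant here does not depend on $C_3$. On both events, operator monotonicity gives $x_{ij}^\top(\Sigma(D)+s^2I)^{-1/2}x_{ij}\le C_3V$ for large $C_3$. Hence $\nu(D)\le C_3V$. ∎
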